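# Learning small Markov state models that stay accurate at all time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov state model replaces a Markov process by a finite chain on clusters of states. This paper asks how many clusters are needed for the model to be right about the long-term dynamics. Known error bounds grow with the horizon or the mixing time, which is very large for a metastable process. We prove that neither quantity matters. Every stationary Markov process whose transition kernel has rank $r$ admits a model with $(2r)^{O(1/\epsilon^2)}$ clusters that is $\epsilon$-accurate at all horizons at once. The model reproduces multi-step transition operators, exit-time distributions, optimal stopping values and the variances of all additive functionals. The state space is arbitrary, and no reversibility, spectral gap or cluster separation is assumed. The exponent $1/\epsilon^2$ is optimal. More generally, $\log r$ can be replaced by the Shannon capacity of one transition. We also show how to learn the clusters and the model from one trajectory.

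## 1 Introduction

Clustering is the usual route from a high-dimensional time series to a tractable model. Given a Markov process $\{X_t\}$ on $\Omega$, one partitions $\Omega$ into $m$ sets and counts the transitions between them. The resulting chain, called a Markov state model, is then run for many steps to predict slow relaxation and rare events.

Sun, Duan, Gong and Wang [SDGW19] studied the first part of this procedure for transition kernels of rank $r$. They learn an embedding that preserves diffusion distances, apply k-means to it, and bound the misclassification rate relative to the population k-means partition. They propose the clusters as the states of a reduced model, but leave the accuracy of that model open. The difficulty is that the model makes an error at every step, and the events of interest take about $t_{mix}$ steps. Making the one-step error smaller than $\epsilon/t_{mix}$ with a grid in the embedding takes $(t_{mix}/\epsilon)^{O(r)}$ clusters.

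Our goal is to determine how many clusters are really needed. We show that $(2r)^{C/\epsilon^2}$ clusters suffice for the model $\{\tilde X_t\}$ to satisfy
$$\big|\mathbb P(X_0\in B_0,\dots,X_T\in B_T)-\mathbb P(\tilde X_0\in B_0,\dots,\tilde X_T\in B_T)\big|\le\epsilon \tag{1}$$
for **every** horizon $T$ and **all** measurable sets $B_0,\dots,B_T$. The idea is to make the variance lost by clustering a small fraction of the variance that the process itself injects in one step. The injected variances telescope over time, so the errors have a bounded sum. The main work is to achieve this for all observables with few clusters.

We prove four results.

1. *Errors that do not accumulate.* Theorem 1 shows that a one-step inequality, which we call faithfulness, controls a Markov state model at all horizons.
2. *Faithful partitions of polynomial size.* Theorem 2, the main result, constructs a faithful partition whose size depends only on $\epsilon$ and the capacity of the kernel.
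3. *A matching lower bound.* Theorem 3 shows that $r^{\Omega(1/\epsilon^2)}$ clusters are necessary, even if one only asks for the slow relaxation rates guaranteed by Theorem 1.
4. *Learning from time series.* Theorem 4 turns a pilot estimate of fixed accuracy and $n$ further steps into a model that is valid up to horizons nearly linear in $n$.

We also show that k-means on diffusion distances cannot give such a guarantee.

**Related Work.** The approximation theory of reversible Markov state models [SNS10, DSS12] bounds errors by the projection errors of slow eigenfunctions, which must be small compared with the relaxation rates. For general chains, the bounds of [MS24] grow linearly in time, and the time-uniform bounds of [And11] depend on the second singular value. Fornace and Lindsey [FL25] obtain gap-free bounds for compressing reversible chains onto selected states, in terms of a Nyström error. See [AWZ26] for a recent account of the bias caused by finite clusters. To our knowledge, no earlier result bounds the number of clusters needed for (1) independently of the time scales.

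The weak regularity lemmas of [FK99, OT15] give additive cut-norm error. In [OT15] the number of parts is exponential in a threshold rank. We need a multiplicative guarantee. Faithfulness is a one-sided relative of the singular value approximation of [APP+23], which was introduced for edge sparsification and is stable under products. Theorem 1 is in that spirit. Its proof uses an orthogonality argument familiar from quantization schemes [PS18] and a forward–backward martingale decomposition [LZ88].

Our clustering potential is a local form of the deterministic information bottleneck [SS17]. Related objectives were used for state aggregation in [DMM11, WT21]. The peeling step resembles the density-restoring partition of [GPW17]. Lemma 3 refines the comparison between maximal correlation and entropy contraction in [AG76], by testing only level sets.

**Notations.** Let $\Omega$ be a standard Borel space and $P$ a Markov kernel with invariant law $\pi$. Write $P_x=P(x,\cdot)$, $\xi g=\int g\,d\xi$ and $Pg(x)=P_xg$. The rank of $P$ is the dimension of the span of the measures $P_x$. For a probability measure $\mu$, put
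$$\mu_A=\mu(\cdot\mid A),\qquad q_A=\int P_x\,\mu_A(dx),\qquad \mathcal E_\mu(g)=\int \mathrm{Var}_{P_x}(g)\,\mu(dx).$$
Unless stated otherwise, $\|\cdot\|$ is the norm or operator norm of $L^2(\pi)$, so $\mathcal E_\pi(g)=\|g\|^2-\|Pg\|^2$. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $t_{mix}=\min\{t:\sup_x\mathrm{TV}(P^t_x,\pi)\le1/4\}$. The letters $c,C$ denote positive universal constants, and $0<\epsilon\le1/2$.

## 2 Controlling the Error at All Horizons

Let $\Omega_1,\dots,\Omega_m$ be a partition, and let $\Pi$ denote conditional expectation given the cluster. We call the partition **$\epsilon$-faithful** for $(P,\mu)$ if, with $\Pi$ taken under $\mu$,
$$\|Pg-\Pi Pg\|_{L^2(\mu)}^2\le\epsilon^2\,\mathcal E_\mu(g)\qquad\text{for all bounded }g. \tag{2}$$
When $\mu=\pi$, this extends by density to all $g\in L^2(\pi)$.

Take $\mu=\pi$. The Markov state model is the kernel $\tilde P=\Pi P$, which moves from any state of $\Omega_i$ according to $q_{\Omega_i}$. It preserves $\pi$. Its cluster labels form an $m$-state Markov chain with matrix $Q_{ij}=q_{\Omega_i}(\Omega_j)$. Let $\{X_t\}$ and $\{\tilde X_t\}$ be the stationary processes with kernels $P$ and $\tilde P$.

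**Theorem 1 (No accumulation of error).** *Suppose the partition is $\epsilon$-faithful for $(P,\pi)$. The following hold for every $T$.*

*(a) Let $\phi_t(x,z)$ be 1-Lipschitz in $z$, with $\phi_t(x,0)=0$. Starting from $V_T=\tilde V_T=g\in L^2(\pi)$, define $V_t=\phi_t(\cdot,PV_{t+1})$ and $\tilde V_t=\phi_t(\cdot,\tilde P\tilde V_{t+1})$. Then*
$$\|V_0-\tilde V_0\|\le\epsilon\|g\|.$$
*In particular, $\|P^T-\tilde P^T\|\le\epsilon$ and (1) holds.*

*(b) For $f_0,\dots,f_T\in L^2(\pi)$, let $W=\sum_tf_t(X_t)$ and $\tilde W=\sum_tf_t(\tilde X_t)$. Then*
$$\Big|\sqrt{\mathrm{Var}\,\tilde W}-\sqrt{\mathrm{Var}\,W}\Big|\le2\epsilon\sqrt{\mathrm{Var}\,W}.$$

*(c) Suppose $P$ is reversible and compact. List the eigenvalues $\lambda_i$ of $P$ and $\tilde\lambda_i$ of $Q$ in decreasing order. Whenever $\lambda_i\ge1/2$, we have $i\le m$ and*
$$1-\lambda_i\le1-\tilde\lambda_i\le(1+9\epsilon^2)(1-\lambda_i).$$

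Part (a) covers rare events. Take $g=1_B$ and $\phi_t(x,z)=1_B(x)z$. For any set $B$, however small its positive mass, the distribution function of the exit time from $B$, started from $\pi_B$, is reproduced within $\epsilon$. Taking $\phi_t(x,z)=\min\{G_t(x),z\}$ covers optimal stopping with nonnegative costs $G_t$.

## 3 Clustering States Using Relative Entropy

In this section we construct small faithful partitions. We only require that a single transition carries a bounded amount of information.

**Assumption 1.** There is a probability measure $\nu$ such that $D(P_x\|\nu)\le\Lambda$ for all $x$.

The least such $\Lambda$ is the Shannon capacity of $P$. A kernel of rank $r$ satisfies the assumption with $\Lambda=\log r$ (Lemma 1). Many kernels of infinite rank satisfy it too. For example, let $X_{t+1}=H(X_t)+s\xi_t$ with standard Gaussian noise and any measurable map with $|H|\le R$. Then $\Lambda=R^2/(2s^2)$ works in every dimension.

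The algorithms take a weight $\mu$ and a kernel $\hat P$ that satisfies Assumption 1. This kernel may be $P$ itself or an estimate. Put $\hat q_A=\int\hat P_x\,\mu_A(dx)$ and
$$\theta=\epsilon^2/6000,\qquad\sigma=e^{-(\Lambda+2)/\theta},\qquad\zeta=\sigma^5,\qquad F(A)=D(\hat q_A\|\nu)+\theta\log\mu(A).$$

The first algorithm finds a large cell in which the present state is only weakly correlated with the next one.

> **Algorithm 1: Extracting a cell.**
> **Input:** a set $R$ with $\mu(R)>0$. Start from $A=R$ and repeat:
> 1. Let $q=\hat q_A$, $\ell(x)=\int\log\frac{dq}{d\nu}\,d\hat P_x$ and $A^\circ=\{x\in A:\ell(x)\ge-1\}$.
> 2. If $\mu_A(A^\circ)<1-\sigma/4$, replace $A$ by $A^\circ$.
> 3. Otherwise, suppose some $g$ with $qg=0$ and $qg^2=1$ has $\int_{A^\circ}(\hat Pg)^2d\mu_A>1100\,\theta$. Find a level set $B=A^\circ\cap\{\pm\hat Pg>s\}$ with $D(\hat q_B\|q)>\theta\log(e/\mu_A(B))$. Replace $A$ by whichever of $B$ and $A\setminus B$ has larger $F$.
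> 4. If neither step applies, **output** $A^\circ$.

Repeated extraction may produce infinitely many cells. We cannot simply pool the light ones, because a very light cell can be the only passage between two metastable sets. The second algorithm identifies the cells that matter.

> **Algorithm 2: Faithful clustering.**
> 1. Set $R_1=\Omega$. While $\mu(R_i)>0$, extract $A_i$ from $R_i$ and set $R_{i+1}=R_i\setminus A_i$.
> 2. Let $S_i=\{d\hat q_{A_i}/d\nu\ge\theta\}$. Call $i$ and $j$ *adjacent* if $\nu(S_i\cap S_j)\ge\sigma^2/8$.
> 3. For $i=1,2,\dots$, declare $i$ a *pivot* in either of two cases:
>    (i) the part of $S_i$ not covered by the sets $S_j$ of earlier pivots has $\nu$-measure above $\sigma/2$;
>    (ii) $i$ is adjacent to two different components of the adjacency graph on earlier pivots.
> 4. Keep $A_i$ as a cluster if $0\le i-j\le\sigma^{-2}$ for some pivot $j$. Merge every other cell into the cell of an adjacent earlier pivot. Add the leftover null set to $A_1$.

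**Theorem 2 (Small faithful partitions).** *Let $\hat P$ satisfy Assumption 1, and let $\mu$ be any probability measure. Algorithm 2 is well defined and returns*
$$m\le\sigma^{-4}=\exp\big(24000(\Lambda+2)/\epsilon^2\big)$$
*clusters. The partition is $\epsilon$-faithful for $(P,\mu)$ for every kernel $P$ with $\sup_x\mathrm{TV}(P_x,\hat P_x)\le\zeta$.*

*In particular, every stationary Markov process of rank $r$ has a Markov state model with at most $(2r)^{C/\epsilon^2}$ states that satisfies the conclusions of Theorem 1.*

Neither the number of clusters nor the tolerance $\zeta$ depends on the dimension, the invariant law or the mixing time. The kernel $\hat P$ may therefore have entirely wrong slow rates and still yield correct clusters. The next theorem shows that the exponent cannot be improved.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/40$, $r\ge\epsilon^{-16}$ and $0<\gamma\le1/2$. There is a finite, ergodic, reversible chain of rank at most $r$ with the following property. For every partition into at most $r^{c/\epsilon^2}$ sets, the conclusion of Theorem 1(c) fails at an eigenvalue $\lambda_i\ge1-\gamma$. If $\gamma=1/2$, then also $\|P-\tilde P\|>\epsilon$.*

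In this range, the worst-case number of clusters needed for $\sup_T\|P^T-\tilde P^T\|\le\epsilon$ is therefore $r^{\Theta(1/\epsilon^2)}$. Up to the constant in the exponent, accuracy at all horizons costs the same as accuracy for one step. Likewise, reproducing all slow rates of a reversible process with relative error $\eta$ takes $r^{\Theta(1/\eta)}$ clusters.

## 4 Learning the Model from One Trajectory

We now replace $\pi$ by the empirical measure of a trajectory, and $P$ by a pilot estimate.

**Assumption 2.** The kernel $P$ has rank at most $r$. A kernel $\hat P$ of rank at most $r+1$, computed from data up to time $0$, satisfies $\sup_x\mathrm{TV}(\hat P_x,P_x)\le\zeta/2$, where $\Lambda=\log(r+1)$.

> **Algorithm 3: Learning a Markov state model.**
> **Input:** $\hat P$ and a trajectory $X_0,\dots,X_{n-1}$ with empirical measure $\hat\pi$.
> 1. Before reading the trajectory, fix a maximal $\zeta/2$-separated subset $\mathcal N$ of $\{\hat P_x\}$ in total variation. Round each $\hat P_x$ to a nearest point of $\mathcal N$.
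> 2. Run Algorithm 2 with $\mu=\hat\pi$. Each test in Algorithm 1 thresholds a linear functional of $\hat P_x$ at the sample points of $A$. Extend the functional linearly to classify the other states.
> 3. **Output** the clusters and the row-normalized matrix $\hat Q$ of transition counts, including one transition from $X_{n-1}$ to $X_0$.

Let $\{\hat Z_t\}$ be the chain with matrix $\hat Q$, started from the empirical cluster frequencies. Let $\{Z_t\}$ be the cluster labels along a fresh trajectory of $P$ started from $\hat\pi$.

**Theorem 4 (Long-horizon prediction).** *Let Assumption 2 hold, let $n\ge2$, and let $X_0$ be arbitrary. Put $\Gamma=\sigma^{-6}\log(n/\delta)\le(2r)^{C/\epsilon^2}\log(n/\delta)$. Algorithm 3 returns $m\le(2r)^{C/\epsilon^2}$ clusters. With probability at least $1-\delta$, for all $T$ and all $J_0,\dots,J_T\subset\{1,\dots,m\}$,*
$$\big|\mathbb P(\hat Z_t\in J_t\ \forall t\le T)-\mathbb P(Z_t\in J_t\ \forall t\le T)\big|\le2\epsilon+C\sqrt{\Gamma T/n}.$$
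*If the fresh trajectory starts from $\pi$, the same bound holds with $T+t_{mix}$ in place of $T$ on the right.*

The horizon cannot be superlinear in $n$, since a transition of probability much less than $1/n$ is typically never observed. The estimator of [SDGW19] provides a suitable pilot.

**Proposition 5 (Pilot estimate).** *Let $\Omega\subset\mathbb R^d$ have volume one. As in [SDGW19], suppose the transition density is $p(y|x)=\Upsilon(x)^\top\mathbf R\tilde\Upsilon(y)$, where $\mathrm{rank}\,\mathbf R\le r$ and the known features $\Upsilon,\tilde\Upsilon$ are orthonormal in $L^2(\pi)$ and $L^2$ respectively. Assume $|\Upsilon(x)|^2|\tilde\Upsilon(y)|^2\le L$. Then $Ct_{mix}L^2/(\zeta^2\delta)$ stationary steps give a pilot satisfying Assumption 2 with probability at least $1-\delta$.*

For fixed $r,L,\epsilon,\delta$, the total trajectory length is thus nearly linear in $T+t_{mix}$, and the size of the model depends on neither.

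## 5 An Example Where k-means Fails

Let $0<\alpha\le1/5$. Divide $[0,1]$ into two intervals $I_\pm$ of length $(1-\alpha)/2$ and a transition region of length $\alpha$. Let $u=\pm1$ on $I_\pm$ and $u=0$ elsewhere. Let $v$ increase linearly from $-1$ to $1$ across $I_+$ and vanish elsewhere. The density
$$p(y|x)=1+u(x)u(y)+v(x)v(y)$$
is reversible and has rank 3. Its invariant law is uniform, $\lambda_2=1-\alpha$, and $t_{mix}\asymp1/\alpha$.

**Proposition 6.** *Let $m\le c\alpha^{-1/3}$. For any partition into at most $m$ sets that minimizes the k-means objective $\sum_i\int_{\Omega_i}\|p(\cdot|x)-q_{\Omega_i}\|_{L^2}^2\,d\pi$ of [SDGW19], all nontrivial eigenvalues of $Q$ are at most $1-3\alpha/2$.*

Even with infinite data, k-means overestimates the slow rate by at least 50% until it has order $t_{mix}^{1/3}$ clusters. It spends its clusters on the fast coordinate $v$ and fails to isolate the transition region.

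**Summary and Future Work.** The size of a Markov state model that is accurate at all horizons is bounded in terms of the information carried by one transition. Our guarantees are in $L^2(\pi)$, or averaged over the initial state. They do not assert accuracy from every starting point, or closeness of whole path laws in total variation. The constants are far from practical, and improving them would be useful. Another open direction is control with action-dependent transitions, where the invariant law changes with the policy.

# Appendices

## A Proofs for Section 2

### A.1 Proof of Theorem 1

(a) The Lipschitz property and the orthogonality of $\Pi$ give
$$\|V_t-\tilde V_t\|^2\le\|PV_{t+1}-\Pi P\tilde V_{t+1}\|^2\le\|(I-\Pi)PV_{t+1}\|^2+\|V_{t+1}-\tilde V_{t+1}\|^2.$$
Since $|V_t|\le|PV_{t+1}|$, inequality (2) bounds the first term on the right by $\epsilon^2(\|V_{t+1}\|^2-\|V_t\|^2)$. Summing over $t$ proves the claim. The choice $\phi_t(x,z)=z$ gives the operator bound. The choice $\phi_t(x,z)=1_{B_t}(x)z$ with $g=1_{B_T}$ gives (1).

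(b) We may assume $\pi f_t=0$. Put $V_{T+1}=0$ and $V_t=f_t+PV_{t+1}$. Along any path,
$$\sum_{t\le T}f_t(x_t)=V_0(x_0)+\sum_{t<T}\big[V_{t+1}(x_{t+1})-PV_{t+1}(x_t)\big].$$
Hence $\mathbb EW^2=\|V_0\|^2+\sum_{t<T}\mathcal E_\pi(V_{t+1})$.

Generate the model as follows: draw $Y_t$ from $\pi$ conditioned on the cluster of $\tilde X_t$, then draw $\tilde X_{t+1}\sim P_{Y_t}$. With $e_t=(I-\Pi)PV_{t+1}$,
$$\tilde W=\Big(V_0(\tilde X_0)+\sum_{t<T}\big[V_{t+1}(\tilde X_{t+1})-PV_{t+1}(Y_t)\big]\Big)+\sum_{t<T}e_t(Y_t)-\sum_{t<T}e_t(\tilde X_t).$$
The term in parentheses is a martingale with second moment $\mathbb EW^2$. Each $e_t$ has mean zero on each cluster, so the $e_t(Y_t)$ are martingale differences. The $e_t(\tilde X_t)$ are also orthogonal, because the future depends on $\tilde X_t$ only through its cluster. Each of the last two sums therefore has second moment $\sum_t\|e_t\|^2\le\epsilon^2\mathbb EW^2$. The triangle inequality finishes the proof.

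(c) The matrix $Q$ represents the compression of $P$ to the range of $\Pi$, so $\tilde\lambda_i\le\lambda_i$.

Let $E$ be the span of the first $i$ eigenfunctions. Each $f\in E$ equals $Pg$ for some $g$ with $\|g\|\le\|f\|/\lambda_i$. By (2), $\|f-\Pi f\|^2\le\beta\|f\|^2$, where $\beta=\epsilon^2(\lambda_i^{-2}-1)<1$. Thus $\Pi E$ has dimension $i$, and each unit vector in it has squared distance at most $\beta$ from $E$. Since $E$ is invariant under $P$, the Rayleigh quotient of such a vector is at least $(1-\beta)\lambda_i-\beta$. By the min–max principle,
$$\lambda_i-\tilde\lambda_i\le(1+\lambda_i)\beta=\epsilon^2(1+\lambda_i^{-1})^2(1-\lambda_i)\le9\epsilon^2(1-\lambda_i).\qquad\blacksquare$$

## B Proofs for Section 3

### B.1 Technical Lemmas

The numerical estimates below use $\theta\le1/6000$ and $\sigma\le e^{-2/\theta}$.

**Lemma 1.** *A kernel of rank $r$ satisfies Assumption 1 with $\Lambda=\log r$.*

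*Proof.* The closure of $\{P_x\}$ is a compact set of probability measures spanning an $r$-dimensional space. Choose $\xi_1,\dots,\xi_r$ in it with maximal absolute determinant. By Cramer's rule, $P_x=\sum_ia_i\xi_i$ with $|a_i|\le1$. Hence $P_x\le r\nu$ for $\nu=r^{-1}\sum_i\xi_i$. ∎

**Lemma 2.** *If $D(\xi\|\xi')\le\Lambda+1$ and $\xi'(E)\le\sigma$, then $\xi(E)\le\theta$.*

*Proof.* Data processing gives $D(\xi\|\xi')\ge\xi(E)\log(1/\xi'(E))-\log2$. ∎

The next lemma shows that a large correlation is always witnessed by an informative level set.

**Lemma 3.** *Let $A^\circ\subset A$, $q=\hat q_A$, $qg=0$, $qg^2=1$ and $f=1_{A^\circ}\hat Pg$. Suppose that every set $B=\{\pm f>s\}$ with $s>0$ and $b=\mu_A(B)>0$ satisfies $D(\hat q_B\|q)\le\theta\log(e/b)$. Then $\mu_Af^2\le1100\,\theta$.*

*Proof.* Fix $s=u\sqrt\theta$ with $u\ge32$, and let $B=\{f>s\}$. Put
$$M=s/(16\theta),\qquad h=\min(g,M),\qquad\lambda=(\log u)/M.$$
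The function $(e^z-1-z)/z^2$ is increasing, so $e^{\lambda h}\le1+\lambda h+uh^2/M^2$. Since $qh\le0$ and $qh^2\le1$, we get $\log qe^{\lambda h}\le u/M^2$.

Suppose $b\ge eu^{-4}$. The variational formula for relative entropy gives
$$\hat q_Bh\le\frac{4\theta\log u+u/M^2}{\lambda}=\frac s4+\frac{16\sqrt\theta}{\log u}\le\frac s2.$$
But $\hat q_Bg\ge s$, so $\hat q_B(g-M)_+\ge s/2$. As $b\hat q_B\le q$, it follows that $sb\le2q(g-M)_+$. If instead $b<eu^{-4}$, then $sb\le e\theta^2/s^3$.

Applying the same argument to $-g$, we obtain for all $s\ge32\sqrt\theta$
$$s\,\mu_A(|f|>s)\le2e\theta^2s^{-3}+2q\big(|g|-s/(16\theta)\big)_+.$$
Therefore $\mu_Af^2=2\int_0^\infty s\,\mu_A(|f|>s)\,ds\le1024\theta+\theta+32\theta$. ∎

**Lemma 4.** *Algorithm 1 is well defined and stops within $\sigma^{-2}$ rounds. Its output has mass at least $\sigma\mu(R)$.*

*Proof.* We show that each update increases $F$ and multiplies $\mu(A)$ by at most $1-\sigma/4$. Note that $\mu_A\ell=D(q\|\nu)\ge0$, so $\mu(A^\circ)>0$. Also,
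$$D(\hat P_x\|q)=D(\hat P_x\|\nu)-\ell(x)\le\Lambda+1\qquad(x\in A^\circ). \tag{3}$$

In step 2, let $b=\mu_A(A\setminus A^\circ)\in(\sigma/4,1)$. Since $\ell<-1$ on $A\setminus A^\circ$,
$$D(\hat q_{A^\circ}\|\nu)\ge\mu_{A^\circ}\ell\ge\frac{D(q\|\nu)+b}{1-b}\ge D(q\|\nu)+\log\frac1{1-b}.$$
Thus $F$ increases.

In step 3, the set $B$ exists by Lemma 3. Let $b=\mu_A(B)$. Convexity and (3) give $D(\hat q_B\|q)\le\Lambda+1$, which forces $b>\sigma$. Also $\theta<D(\hat q_B\|q)\le\log(1/b)$, which forces $b<1-\sigma$. The binary entropy of $b$ is at most $b\log(e/b)$, so
$$bF(B)+(1-b)F(A\setminus B)-F(A)\ge bD(\hat q_B\|q)+(1-b)D(\hat q_{A\setminus B}\|q)-\theta b\log(e/b)>0.$$

Throughout the run, $\Lambda+\theta\log\mu(A)\ge F(A)\ge F(R)\ge\theta\log\mu(R)$. Hence $\mu(A)\ge2\sigma\mu(R)$. This gives the mass bound and limits the number of rounds to $1+(4/\sigma)\log(1/\sigma)\le\sigma^{-2}$. ∎

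In the next two lemmas and in Section B.2, $P$ is any kernel with $\sup_x\mathrm{TV}(P_x,\hat P_x)\le\zeta$, and $g$ is bounded. Write
$$\mu_i=\mu(A_i),\quad q_i=q_{A_i},\quad\hat q_i=\hat q_{A_i},\quad c_i=q_ig,\quad v_i=\mathrm{Var}_{q_i}(g).$$

**Lemma 5.** *Every cell satisfies $\int(Pg-c_i)^2d\mu_{A_i}\le2500\,\theta v_i$.*

*Proof.* We may assume $c_i=0$. Let $q$ be the measure in the last round of the extraction of $A_i$. Then $\mathrm{TV}(q,q_i)\le\sigma/4+\zeta\le\sigma/2$. Let $G$ be the set on which the density of $q$ is at most twice that of $q_i$. Then $q(G^c)\le2\,\mathrm{TV}(q,q_i)\le\sigma$. By (3) and Lemma 2, $P_x(G^c)\le\theta+\zeta\le2\theta$ on $A_i$.

Put $h=g1_G$, so that $qh^2\le2v_i$ and $\hat q_ih^2\le3v_i$. Decompose
$$Pg=\hat Ph+(P-\hat P)h+P(g1_{G^c}).$$
We bound the three terms under $\mu_{A_i}$.

- Step 3 did not apply in the last round. So the first term has variance at most $(1-\sigma/4)^{-1}1100\theta\cdot2v_i\le47^2\theta v_i$.
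- Cauchy–Schwarz gives $|(P-\hat P)h|^2\le2\zeta(P+\hat P)h^2$, whose mean is at most $8\zeta v_i\le\theta v_i$.
- Likewise $|P(g1_{G^c})|^2\le2\theta Pg^2$, whose mean is $2\theta v_i$.

Adding standard deviations gives at most $50\sqrt{\theta v_i}$. ∎

**Lemma 6.** *There are at most $4/\sigma$ pivots. Every non-pivot $i$ is adjacent to an earlier pivot, and every such pivot $k$ satisfies*
$$(c_i-c_k)^2\le16\theta v_i+\sigma^{-8}\sum_{j<i,\ j\text{ pivot}}v_j.$$

*Proof.* At most $2/\sigma$ pivots satisfy (i), and each adds at most one component to the graph. Every other pivot lowers the number of components. This proves the count.

*Domination by one component.* Let $i$ be a non-pivot. Its neighbors among earlier pivots lie in one component $K$ of the graph on those pivots; take $K=\emptyset$ if it has none. Put $S=\bigcup_{j\in K}S_j$. Then
$$\nu(S_i\setminus S)\le\sigma/2+(4/\sigma)(\sigma^2/8)=\sigma.$$
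We have $D(\hat q_i\|\nu)\le\Lambda$ and $\hat q_i(S_i^c)\le\theta$. Lemma 2 now gives $\hat q_i(S^c)\le2\theta$, so $K$ is not empty.

The set $\{d\hat q_i/d\nu>1/\sigma\}$ has $\nu$-measure at most $\sigma$, and hence $\hat q_i$-measure at most $\theta$. On the rest of $S$ we have $\hat q_i\le\sigma^{-2}\sum_{j\in K}\hat q_j$. So the positive part of $\hat q_i-\sigma^{-2}\sum_{j\in K}\hat q_j$ has mass at most $3\theta$. Removing the hats adds at most $\zeta(1+4\sigma^{-3})\le\theta$. Thus $q_i$ is a sum of positive measures,
$$q_i=q'+q'',\qquad q'\le\sigma^{-2}\sum_{j\in K}q_j,\qquad q''(\Omega)\le4\theta. \tag{4}$$

*Comparison within the component.* Let $v_K=\sum_{j\in K}v_j$. For adjacent $j,l$, the measure $q_j\wedge q_l$ has mass at least $\theta\sigma^2/8-2\zeta\ge\sigma^3$. Integrating $(c_j-c_l)^2\le2(g-c_j)^2+2(g-c_l)^2$ against it gives
$$(c_j-c_l)^2\le2\sigma^{-3}(v_j+v_l).$$
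Cauchy–Schwarz along a simple path, of length at most $4/\sigma$, yields $(c_j-c_k)^2\le16\sigma^{-4}v_K$ for all $j\in K$. Hence
$$\sum_{j\in K}q_j(g-c_k)^2=\sum_{j\in K}\big[v_j+(c_j-c_k)^2\big]\le65\sigma^{-5}v_K.$$

Finally, integrate $g-c_k$ against (4) and apply Cauchy–Schwarz to each part:
$$(c_i-c_k)^2\le130\sigma^{-7}v_K+8\theta\big[v_i+(c_i-c_k)^2\big].$$
Rearranging proves the lemma. ∎

### B.2 Proof of Theorem 2

By Lemma 4, $\mu(R_{i+1})\le(1-\sigma)\mu(R_i)$, so the cells cover $\Omega$ up to a null set. By Lemma 6, the merging is well defined and leaves at most $(4/\sigma)(\sigma^{-2}+1)\le\sigma^{-4}$ clusters.

Cells that come long after a pivot $j$ are much lighter than it:
$$\sum_{i>j+\sigma^{-2}}\mu_i\le e^{-1/\sigma}\mu(R_j)\le e^{-1/\sigma}\mu_j/\sigma\le\sigma^9\mu_j.$$
Let $k(i)$ be the pivot into which $A_i$ is merged, with $k(i)=i$ if $A_i$ is kept. A merged index $i$ satisfies $i>j+\sigma^{-2}$ for every earlier pivot $j$. Lemma 6 therefore gives
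$$\sum_i\mu_i(c_i-c_{k(i)})^2\le(16\theta+\sigma)\sum_i\mu_iv_i.$$
The function equal to $c_{k(i)}$ on $A_i$ is constant on clusters, and $\Pi Pg$ is the best such approximation to $Pg$. By Lemma 5,
$$\|Pg-\Pi Pg\|^2_{L^2(\mu)}\le\sum_i\Big[\int_{A_i}(Pg-c_i)^2d\mu+\mu_i(c_i-c_{k(i)})^2\Big]\le2517\,\theta\sum_i\mu_iv_i.$$
The law of total variance and Lemma 5 give $\sum_i\mu_iv_i\le\mathcal E_\mu(g)+2500\theta\sum_i\mu_iv_i$. Hence $\sum_i\mu_iv_i\le2\mathcal E_\mu(g)$. Since $5034\theta\le\epsilon^2$, this proves (2).

The last assertion follows from Lemma 1, with $\hat P=P$ and $\mu=\pi$. ∎

### B.3 Proof of Theorem 3

Put $\rho=7\epsilon$, $k=\lfloor r/2\rfloor$ and $d=\lfloor\log r/(4\rho^2)\rfloor$. Then $\rho^2\le1/32$ and $(1+\rho^2)^d\le r^{1/4}$. It suffices to treat partitions into $m\le e^{d/32}$ sets.

*A random code.* Let $\langle\cdot,\cdot\rangle_0$ be the inner product of the uniform measure on $\{\pm1\}^d$. Draw $y_1,\dots,y_k$ independently and uniformly from the cube, and set
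$$L_j(x)=\prod_{l=1}^d(1+\rho x_ly_{jl}),\qquad w=\frac1k\sum_jL_j,\qquad\Sigma=\frac1k\sum_jL_j\otimes L_j.$$
Then $\mathbb E\Sigma=\sum_a\rho^{2a}E_a$, where $E_a$ projects onto the Walsh functions of degree $a$. Also $\mathbb E\|\Sigma-\mathbb E\Sigma\|_{HS}^2\le\sqrt r/k\le\rho^8/4$.

An average of $k$ independent copies of a variable $Z\ge0$ falls below $\mathbb EZ-t$ with probability at most $\exp(-kt^2/(2\mathbb EZ^2))$ [Mau03]. Thus $\mathbb P(\min w<1/2)\le2^d\exp(-k/(8r^{1/4}))\le1/4$. We can therefore fix a code with
$$\|\Sigma-\mathbb E\Sigma\|\le\rho^4,\qquad w\ge1/2.$$

*A singular value that clustering loses.* Let $J$ be uniform on $\{1,\dots,k\}$, and given $J$ let $X$ have density $L_J$. Define $Ug=\mathbb E[g(J)\mid X]$. Then $\|U^*f\|^2=\langle f,\Sigma f\rangle_0$.

For $f=a_0+a\cdot x$, we have $\|U^*f\|^2\ge\rho^2(a_0^2+|a|^2)/2$ and $\mathbb Ef(X)^2=\|U^*f\|^2+(1-\rho^2)|a|^2$. Hence the $(d+1)$-st singular value $s$ of $U$ satisfies $s^2\ge\rho^2/2$.

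Now partition the cube into at most $m$ sets. Let $\Pi$ and $\Pi_0$ be the associated projections under the law of $X$ and under the uniform measure. A uniform point of the cube is 1-subgaussian, so a set of measure $b$ has a barycenter of squared norm at most $2\log(1/b)$. Thus $\mathrm{tr}(\Pi_0E_1\Pi_0)\le2\log m$.

Since $\Sigma\preceq E_0+\rho^2E_1+2\rho^4I$ and $E_0$ has rank one, the $(d+1)$-st eigenvalue of $\Pi_0\Sigma\Pi_0$ is at most $2\rho^2(\log m)/d+2\rho^4\le\rho^2/8$. Because $\mathbb Ef(X)^2\ge\langle f,f\rangle_0/2$, the $(d+1)$-st singular value $\tilde s$ of $\Pi U$ satisfies $\tilde s^2\le\rho^2/4$. Therefore
$$s^2-\tilde s^2\ge\rho^2/4,\qquad\|(I-\Pi)U\|^2\ge\rho^2/4. \tag{5}$$
The second inequality follows from the first and $U^*U=U^*\Pi U+U^*(I-\Pi)U$.

*The chain.* Its state space is $\{1,\dots,k\}\sqcup\{\pm1\}^d$. From $j$, it stays put with probability $1-\gamma$ and otherwise samples $X$ given $J=j$. From $x$, it samples $J$ given $X=x$. The chain is ergodic and reversible, and has rank at most $2k$. In orthonormal coordinates,
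$$P=\begin{pmatrix}(1-\gamma)I&\sqrt\gamma\,U^*\\ \sqrt\gamma\,U&0\end{pmatrix}.$$

Refine the given partition so that every $j$ is a singleton. This can only raise the eigenvalues $\tilde\lambda_i$ and lower $\|P-\tilde P\|$. By (5), $\|P-\tilde P\|\ge\sqrt\gamma\rho/2$, which exceeds $\epsilon$ when $\gamma=1/2$.

The eigenvalue $\lambda=\lambda_{d+1}$ is the root in $[1-\gamma,1)$ of $(1-\lambda)(\lambda+\gamma)=\gamma(1-s^2)$. The eigenvalue $\tilde\lambda=\tilde\lambda_{d+1}\le\lambda$ solves the same equation with $\tilde s$ in place of $s$. Hence
$$\frac{1-\tilde\lambda}{1-\lambda}\ge\frac{1-\tilde s^2}{1-s^2}\ge1+\frac{\rho^2}4>1+9\epsilon^2.\qquad\blacksquare$$

## C Proofs for Section 4

### C.1 Proof of Theorem 4

Condition on the data up to time $0$. The rounded pilot has rank at most $r+1$ and is within $\zeta$ of $P$. By Theorem 2, the output has at most $\sigma^{-4}$ clusters and is $\epsilon$-faithful for $(P,\hat\pi)$. Write $\mathcal E=\mathcal E_{\hat\pi}$.

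*Counting the possible clusters.* A volume bound gives $|\mathcal N|\le(3/\zeta)^{r+1}$. By Sauer's lemma, half-spaces cut out at most $(|\mathcal N|+1)^{r+2}\le e^{1/\sigma}$ subsets of $\mathcal N$.

A set of positive $\hat\pi$-mass has mass at least $1/n$, so there are at most $1+\sigma^{-1}\log n$ cells. Each takes at most $\sigma^{-2}$ rounds. A round is described by at most two half-spaces and one of four outcomes. Hence every union of output clusters belongs to a family $\mathcal B$, fixed in advance, with $\log|\mathcal B|\le\sigma^{-5}\log n$.

*A uniform martingale bound.* Identify a function $f$ with the vector $(f(X_t))_{t\in\mathbb Z_n}$. In the rest of this proof, inner products and norms refer to the uniform measure on $\mathbb Z_n$. Let $\mathsf S$ be the cyclic shift, $(\mathsf Sa)_t=a_{t+1}$. Let $\Pi$ average over times with the same cluster label. Define
$$\mathcal V=\{1_B\,Ph:\ B\in\mathcal B,\ 0\le h\le1\}.$$
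The functions $Ph$ lie in a space of dimension at most $r$. So $\mathcal V$ has a $1/n$-net in the supremum norm of size at most $|\mathcal B|(3n)^r$.

For $B\in\mathcal B$, $V\in\mathcal V$ and $j\in\{1,2\}$, the sum $\sum_{t<n}1_B(X_t)[V^j(X_{t+1})-P(V^j)(X_t)]$ is a martingale. Its increments are bounded by 1, and its predictable variation is at most $4n\mathcal E(V)$. Freedman's inequality [Fre75] states that such a martingale exceeds $a$ while its variation is at most $b$ with probability at most $\exp(-a^2/(2a+2b))$.

Take a union bound over $B$, $j$, the net, both signs and dyadic values of $b$. With probability at least $1-\delta/2$,
$$|\langle1_B,\mathsf SV^j-P(V^j)\rangle|\le C\big(\sqrt{\Gamma\mathcal E(V)/n}+\Gamma/n\big) \tag{6}$$
for all $B,V,j$. Here, passing from the net to $\mathcal V$ and closing the cycle change the left side and $\sqrt{\mathcal E(V)}$ by $O(1/n)$.

We have $\mathcal E(V)=\|V\|^2-\|PV\|^2-\langle1,\mathsf SV^2-P(V^2)\rangle$. So (6) with $B=\Omega$ and $j=2$ implies
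$$\mathcal E(V)\le2\big(\|V\|^2-\|PV\|^2\big)+C\Gamma/n. \tag{7}$$

*Telescoping.* We may assume $\Gamma T\le n$. Let $f_t$ be the indicator of the union of the clusters in $J_t$. Define
$$U_T=1,\quad V_t=f_tU_t,\quad U_t=PV_{t+1},\qquad a_0=f_0,\quad a_{t+1}=f_{t+1}\mathsf S^*\Pi a_t.$$
All these take values in $[0,1]$, and $V_t\in\mathcal V$. Since $\Pi\mathsf S$ acts on functions of the cluster as $\hat Q$, the model probability is $\langle a_T,U_T\rangle$. The true probability is $\langle a_0,U_0\rangle$. Their difference is
$$\sum_{t<T}\langle\Pi a_t,\mathsf SV_{t+1}-PV_{t+1}\rangle-\sum_{t<T}\langle(I-\Pi)a_t,(I-\Pi)PV_{t+1}\rangle. \tag{8}$$

Since $\|V_t\|\le\|PV_{t+1}\|$, inequality (7) gives $\sum_{t<T}\mathcal E(V_{t+1})\le2+C\Gamma T/n$. Each $\Pi a_t$ is a convex combination of indicators of sets in $\mathcal B$. By (6) and Cauchy–Schwarz, the first sum in (8) is at most $C\sqrt{\Gamma T/n}$ in absolute value.

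Next, $\|(I-\Pi)a_t\|^2\le\|a_t\|^2-\|a_{t+1}\|^2$, so these terms sum to at most 1. By faithfulness and Cauchy–Schwarz, the second sum in (8) is at most $\epsilon\sqrt{2+C\Gamma T/n}$ in absolute value. This proves the first claim.

For the stationary start we must add $|\hat\pi V_0-\pi V_0|$. For fixed $V$ with values in $[0,1]$, we have $|\mathbb E\hat\pi V-\pi V|\le Ct_{mix}/n$. Also $\mathbb P(|\hat\pi V-\mathbb E\hat\pi V|>a)\le2e^{-cna^2/t_{mix}}$ by [Pau15]. A union bound over the same net gives $\sup_{V\in\mathcal V}|\hat\pi V-\pi V|\le C\sqrt{\Gamma t_{mix}/n}$ with probability at least $1-\delta/2$. ∎

### C.2 Proof of Proposition 5

The matrices $\Upsilon(X_t)\tilde\Upsilon(X_{t+1})^\top$ have mean $\mathbf R$ and Frobenius norm at most $\sqrt L$. Their covariance at lag $j+1$, in the Frobenius inner product, is at most $4L\,2^{-\lfloor j/t_{mix}\rfloor}$. So their average $\hat{\mathbf R}$ over $n_0$ steps satisfies $\mathbb E\|\hat{\mathbf R}-\mathbf R\|_F^2\le CLt_{mix}/n_0$.

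The best rank-$r$ approximation $\tilde{\mathbf R}$ of $\hat{\mathbf R}$ has at most twice the Frobenius error. By Markov's inequality, $\hat p=\Upsilon^\top\tilde{\mathbf R}\tilde\Upsilon$ satisfies $\sup|\hat p-p|\le\zeta/8$ with probability at least $1-\delta$. In that case $p\le\hat p+\zeta/8\le p+\zeta/4$. Normalizing $\hat p+\zeta/8$ in $y$ gives a kernel of rank at most $r+1$ within $\zeta/4$ of $P$ in total variation. ∎

## D Proof of Proposition 6

We first show that an optimal partition has no light cluster. In any partition into at most $m$ sets, some cluster meets $I_+$ in measure $w\ge1/(3m)$. Let $\bar v$ be the mean of $v$ on that cluster. Since $v$ has slope at least 4 on $I_+$, one of the sets $\{v-\bar v\ge w\}$ and $\{v-\bar v\le-w\}$ meets the cluster in measure at least $w/4$. Splitting off this part lowers the objective by at least $\|v\|^2w^3/4\ge cm^{-3}$.

On the other hand, squared diffusion distances are at most 5. Merging a cluster of mass $b$ into another therefore raises the objective by at most $5b$. A merge followed by a split cannot improve an optimal partition. So all its clusters have mass at least $cm^{-3}$, which is at least $4\alpha$ if the constant in the proposition is small enough.

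Let $\alpha_i$ be the measure of the part of $\Omega_i$ in the transition region. Then
$$\|\Pi u\|^2\le\sum_i\frac{(\pi(\Omega_i)-\alpha_i)^2}{\pi(\Omega_i)}\le1-2\alpha+\frac\alpha4.$$
Thus $\kappa=\|u-\Pi u\|^2\ge3\alpha/4$. Since $u\perp v$ and $\|v\|^2\le1/6$, we also have $|\langle\Pi u,\Pi v\rangle|\le\sqrt{\kappa/6}$.

The nonzero nontrivial eigenvalues of $Q$ are eigenvalues of the Gram matrix of $\Pi u$ and $\Pi v$. Its quadratic form at $(a,b)$ is at most
$$(1-\alpha-\kappa)a^2+2\sqrt{\kappa/6}\,|ab|+\tfrac16b^2\le\big(1-\alpha-\tfrac23\kappa\big)a^2+\tfrac23b^2\le\big(1-\tfrac32\alpha\big)(a^2+b^2).\qquad\blacksquare$$
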